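# How Small the Weights of a Recurrent Neural Network Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

Casey proposed to measure the difficulty of a deterministic finite state automaton (DFA) by its geometric complexity, the least distance from the origin in weight space at which a second-order recurrent neural network (RNN) models it. We ask what this number measures when the number of units is left free. It does not measure size: every DFA over $\{0,1\}$ has geometric complexity at most 8. For a counter-free DFA over any alphabet it equals $4e^{H/2}$, where $H$ is the largest entropy of a mixture of the symbol frequencies of strings that fix two states. For an arbitrary DFA this formula is correct to within a factor of $\sqrt2$, and we show that counting modulo three costs strictly more than the formula predicts. Our networks work in real time, on strings of any length, and in the presence of noise.

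## 1 General Discussion

An RNN that is trained from small weights must move some distance before it can model a given DFA. Casey (1995) [3] suggested the least such distance as a measure of the difficulty of the task, and called it geometric complexity. He noted that it is positive whenever the task requires hysteresis, because small weights give contraction mappings (see also Hammer and Tiňo (2003) [6]). He expected it to be high for DFA that are hysteretic for many strings, and he doubted that it would be easy to calculate. It is also the quantity that weight decay tries to minimize.

We ask whether geometric complexity grows with the automaton at all and, if it does not, which feature of the automaton it records. We leave the number of units free, as is usual when cost is measured by a norm. Savarese *et al.* (2019) [16], for example, computed such a cost for shallow feedforward networks.

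Earlier work suggests that it should grow. The stable encodings of Omlin and Giles (1996) [15] and Carrasco *et al.* (2000) [2] spend a weight bounded away from zero on every transition, so for $n$ states their norm is at least of order $\sqrt n$. Alon *et al.* (1991) [1] and Horne and Hush (1994) [7] economize on threshold units, but still need a power of $n$ of them. For looped networks with weights of fixed precision, Mușat (2026) [13] proved that the least squared norm is asymptotically proportional to Kolmogorov complexity divided by its logarithm. Siegelmann and Sontag (1994) [18] can store an arbitrary table in one real weight, but their networks use exact arithmetic and take extra time to read it. We know of no earlier bound independent of $n$ for noisy networks that must answer after every symbol.

Our main result gives such a bound, determines geometric complexity to within a factor of $\sqrt2$, and determines it exactly for all star-free languages. In the construction, only feedback has a cost. The state is kept in a register of one or two units, and the transition table is connected to it through a very weak loop. The table is consulted rarely, and its faint answer is amplified slowly between consultations. In the limit only the amplifier has to be paid for.

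Several ingredients come from elsewhere. Duplicating units to reduce a norm appears in Neyshabur *et al.* (2015) [14]. Stock *et al.* (2021) [19] minimize weight costs over diagonal similarities for homogeneous activations, and observe that feedforward connections then become free. Steering a system by small controls that its own instability amplifies is the idea of Shinbrot *et al.* (1990) [17]. To schedule the consultations without paying for a clock, we use the marker construction of Krieger (1982) [9].

We use second-order networks with a unary encoding of the input. On reading the symbol $i$, the state $x\in[0,1]^N$ moves to
$$f_i(x)=S(W_ix+b_i),\qquad S(u)=\frac1{1+e^{-u}},$$
where $S$ acts on each coordinate. The symbol $i$ belongs to a finite alphabet $\Sigma$ or is the start symbol $\mathsf e$. Each symbol has its own weights, and no input line is permanently on.

## 2 Definitions

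Throughout, $\mathcal M$ is a connected, minimal DFA over $\Sigma$ with state set $Q$. We write $qw$ for the state reached from $q$ by the string $w$, and $q(w)$ for the state reached from the initial state. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. An $\epsilon$-pseudo-orbit is an orbit in which an error of norm less than $\epsilon$ may be added at every step.

**Definition 2.1** *An RNN robustly models $\mathcal M$ if there are an $\epsilon>0$ and disjoint closed accept and reject regions with the following property. For every $w\in\Sigma^*$, every $\epsilon$-pseudo-orbit for the input $\mathsf ew$, from any starting point, ends in the accept region if $q(w)$ is final and in the reject region otherwise.*

**Definition 2.2** *The geometric complexity $\gamma(\mathcal M)$ is the infimum of*
$$\Big(\sum_{i\in\Sigma\cup\{\mathsf e\}}\big(\|W_i\|_F^2+|b_i|^2\big)\Big)^{1/2}$$
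*over all RNNs, of any size, that robustly model $\mathcal M$.*

The next three definitions concern only the DFA.

**Definition 2.3** *A nonempty string is hysteretic if it fixes two distinct states. A string is a reset if it sends all states to one state. A string $w$ counts if the map $q\mapsto qw$ has a cycle of length at least two.*

The *pair graph* has the ordered pairs of distinct states as its vertices, with an edge labeled $a$ from $(p,q)$ to $(pa,qa)$ whenever $pa\ne qa$. The hysteretic strings are the labels of its closed walks, and every string that is not a reset labels some walk.

**Definition 2.4** *Let $\Pi$ be the convex hull of the symbol frequency vectors of the hysteretic strings. The hysteresis entropy of $\mathcal M$ is*
$$H(\mathcal M)=\max_{\pi\in\Pi}\Big(-\sum_{a\in\Sigma}\pi_a\ln\pi_a\Big).$$
*If no string is hysteretic, we set $H(\mathcal M)=-\infty$.*

The set $\Pi$ is a polytope, since closed walks decompose into simple cycles.

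**Definition 2.5** *We set $d(\mathcal M)=1$ if there is a set $O\subseteq\Sigma$ such that every string that counts contains an odd number of symbols from $O$. Otherwise we set $d(\mathcal M)=2$ and $O=\Sigma$. In both cases $|w|_O$ is the number of occurrences in $w$ of symbols from $O$.*

Taking $O$ empty shows that $d=1$ for counter-free DFA, which recognize exactly the star-free languages (McNaughton and Papert (1971) [12]).

Our construction passes through networks whose biases can see the recent input. Let $\#$ be a blank symbol. For a given $\ell$, the *window* $\omega(w)$ consists of the last $\ell$ symbols of $\#^\ell w$.

**Definition 2.6** *A windowed network has an initial point $z_0$, matrices $A_a$, and a bias $\beta(\omega)$ for each window. On the input $a_1a_2\cdots$ it evolves by*
$$z_n=\tanh\big(A_{a_n}z_{n-1}+\beta(\omega(a_1\cdots a_n))\big).$$
*It tracks $\mathcal M$ if there are an $\epsilon>0$ and, for each $\omega$, pairwise disjoint closed sets $Z_{\omega,q}$, $q\in Q$, such that every $\epsilon$-pseudo-orbit for $w$ that starts within $\epsilon$ of $z_0$ ends in $Z_{\omega(w),q(w)}$.*

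## 3 Results

**Theorem 3.1** *For every DFA $\mathcal M$,*
$$4e^{H(\mathcal M)/2}\ \le\ \gamma(\mathcal M)\ \le\ 4\sqrt{d(\mathcal M)}\;e^{H(\mathcal M)/2}.$$
*In particular $\gamma(\mathcal M)\le4\sqrt{2|\Sigma|}$, whatever the number of states, and $\gamma(\mathcal M)=4e^{H(\mathcal M)/2}$ if $\mathcal M$ is counter-free.*

This will follow from two theorems that describe how weight can be divided among the symbols. Given numbers $r_a\ge0$, we write $r(a_1\cdots a_n)=r_{a_1}\cdots r_{a_n}$. The first theorem is a quantitative form of Casey's contraction argument.

**Theorem 3.2** *If an RNN robustly models $\mathcal M$ and $r_a\ge\|W_a\|_2/4$ for all $a$, then $r(w)\ge1$ for every hysteretic $w$.*

**Proof:** Let $X_q$ be the set of points reached without noise by inputs that lead to $q$. If $p\ne q$, then $X_p$ and $X_q$ are a positive distance apart. Indeed, a string that distinguishes $p$ from $q$ gives a Lipschitz map that sends one of these sets into the accept region and the other into the reject region.

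Since $0<S'\le1/4$, reading $w$ applies a map with Lipschitz constant at most $r(w)$. If $w$ fixes $p$ and $q$, this map sends each of $X_p$ and $X_q$ into itself, so it cannot be a contraction. ■

The second theorem says that, apart from the factor $\sqrt d$, there is no other constraint.

**Theorem 3.3** *Suppose that all $r_a$ are positive and that $r(w)>1$ for every hysteretic $w$. For every $\eta>0$ there is an RNN that robustly models $\mathcal M$, has $W_{\mathsf e}=0$ and all biases zero, and satisfies*
$$\|W_a\|_F\le4\sqrt{d(\mathcal M)}\,r_a+\eta,\qquad \|W_a\|_2\le4r_a+\eta\qquad(a\in\Sigma).$$

We need two lemmas, which are proved in the appendix. The first says that windows and diagonal changes of coordinates are free.

**Lemma 3.1 (The Splitting Lemma)** *Suppose that a windowed network with matrices $A_a$ tracks $\mathcal M$. Let $D$ be a positive diagonal matrix and let $\eta>0$. Then $\mathcal M$ is robustly modeled by an RNN with $W_{\mathsf e}=0$, all biases zero, and $\|W_a\|\le4\|DA_aD^{-1}\|+\eta$ in both matrix norms.*

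The second says that a machine with a long window rarely needs its transition table. Let $T\ge2$, and put
$$m=2\ \text{ if } d=1,\qquad m=(|Q|!)^{1+\lfloor\log_2T\rfloor}\ \text{ if } d=2.$$
It will be essential that, for fixed $\mathcal M$, this number is bounded by a polynomial in $T$.

**Lemma 3.2 (The Checkpoint Lemma)** *There are a set of strings, called updates, and a map $\mathrm{code}:\Sigma^*\to Q\times\mathbb Z_m$ such that the following hold for all windows of length at least some $\ell_0$.*

1. *The window of $w$ determines whether $w$ is an update. If one update is a proper prefix of another, their lengths differ by at least $T$.*
2. *If $wa$ is not an update and $\mathrm{code}(w)=(q,j)$, then $\mathrm{code}(wa)=(q,j+|a|_O)$.*
3. *The state $q(w)$ is determined by $\mathrm{code}(w)$ and $\omega(w)$.*
4. *The value $\mathrm{code}(wa)$ is determined by $\mathrm{code}(w)$ and $\omega(wa)$.*

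**Proof of Theorem 3.3:**

*Step 1: Evening out the gains.* Choose $\lambda>1$ so that $\rho(v)=r(v)/\lambda^{|v|}$ exceeds 1 on the label of every simple cycle of the pair graph. Every walk decomposes into simple cycles and a path with fewer than $|Q|^2$ edges. Hence there is an $h\ge1$ such that $\rho(v)\ge1$ for every string $v$ of length $h$ that is not a reset.

Let $s(w)$ be the minimum of $\rho$ over the suffixes of $w$ of length less than $h$, including the empty suffix. Its values form a finite set $\mathcal S\subset(0,1]$. Unless $wa$ ends in a reset of length $h$,
$$\lambda\,s(wa)\le r_a\,s(w).\tag{1}$$
To see this, write $r_as(w)/\lambda=\rho(va)$, where $va$ is a suffix of $wa$ of length at most $h$. If $|va|<h$, then $\rho(va)\ge s(wa)$ by definition. If $|va|=h$, then $\rho(va)\ge1\ge s(wa)$.

None of $\lambda$, $h$ and $\mathcal S$ depends on $T$. Now fix $T$, apply Lemma 3.2, and set
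$$\theta=\lambda^{1-T},\qquad \ell=\ell_0+h+T.$$

*Step 2: Codes as points.* Number the states $0,\dots,|Q|-1$. We identify $Q\times\mathbb Z_m$ with a subset $P$ of the unit ball of $\mathbb R^d$.

- If $d=1$, then $(q,j)$ is the point $(-1)^j(q+1)/|Q|$, and $B=-1$.
- If $d=2$, then $(q,j)$ is the point of the unit circle at angle $2\pi(q+|Q|j)/(|Q|m)$, and $B$ is rotation by $2\pi/m$.

Put $B_a=B^{|a|_O}$. Property 2 now says that $\mathrm{code}(wa)=B_a\,\mathrm{code}(w)$ when $wa$ is not an update.

Let $\Delta=|P|^{-2}$. Take $v_p=1$ if $d=1$ and $v_p=p$ if $d=2$. Then $|\langle p'-p,v_p\rangle|\ge\Delta$ for distinct $p,p'\in P$. With $K=32|P|^5$, define for any map $g:P\to P$
$$\Psi_g(\chi)=\sum_{p\in P}\frac{g(p)}2\Big[\tanh\big(K(\langle\chi-p,v_p\rangle+\tfrac\Delta2)\big)-\tanh\big(K(\langle\chi-p,v_p\rangle-\tfrac\Delta2)\big)\Big].$$
If $\chi$ is within $\Delta/4$ of a point of $P$, every argument of $\tanh$ has absolute value at least $K\Delta/4$. The two arguments have opposite signs only in the term belonging to that point. Therefore
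$$|\chi-p|\le\Delta/4\quad\Longrightarrow\quad|\Psi_g(\chi)-g(p)|\le2|P|e^{-K\Delta/2}\le\Delta/8.\tag{2}$$

*Step 3: An ideal register.* We define a vector $\chi_n\in\mathbb R^d$ and an amplitude $\alpha_n$. At time 0, $\chi_0$ is the code of the empty string and $\alpha_0=1$. At time $n$, with $w=a_1\cdots a_n$ and $a=a_n$, we use the first of these rules that applies.

- **Load.** If $w$ ends in a reset of length $h$, then $\chi_n=\mathrm{code}(w^*)$ and $\alpha_n=1$. Here $w^*$ is a string with the same window as $w$, chosen once for each window.
- **Write.** If $w$ is an update, then $\chi_n=\theta\Psi_g(\chi_{n-1})$ and $\alpha_n=\theta$. Here $g$ is the map that property 4 provides for $\omega(w)$, extended arbitrarily to all of $P$.
- **Amplify.** If $\alpha_{n-1}<1$, then $\chi_n=\lambda B_a\chi_{n-1}$ and $\alpha_n=\lambda\alpha_{n-1}$.
- **Hold.** Otherwise $\chi_n=(1-\theta)B_a\chi_{n-1}+\theta\Psi_{B_a}(\chi_{n-1})$ and $\alpha_n=1$.

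After a write, the amplitude returns to 1 in $T-1$ steps, or sooner by a load. By property 1, every write therefore begins at amplitude 1. The rule in force and the number $\alpha_n$ are determined by $\omega(w)$.

Allow an error of norm at most $\nu=\theta\Delta/(8T)$ in $\chi_0$ and at each step. We claim that there is always a string $w'$ with
$$\omega(w')=\omega(w),\qquad q(w')=q(w),\qquad|\chi_n/\alpha_n-\mathrm{code}(w')|\le\Delta/4.\tag{3}$$
At time 0 take the empty string. At a load take $w'=w^*$, which leads to $q(w)$ because it ends in the same reset. At any other step append $a$ to the previous $w'$. This preserves both equalities, and the new $w'$ is an update exactly when $w$ is.

It remains to bound the distance in (3). After a load it is at most $\nu$. After a write it is at most $\Delta/8+\nu/\theta$, by (2). Each of the at most $T-1$ amplifications that follow adds at most $\nu/\theta$, so the distance stays at most $\Delta/4$. After a hold it is at most $(1-\theta)\Delta/4+\theta\Delta/8+\nu\le\Delta/4$. This proves (3), and shows that $|\chi_n|\le2$.

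*Step 4: A windowed network that runs the register.* Write $s_n=s(a_1\cdots a_n)$. Every rule has the form
$$\chi_n=G_nB_a\chi_{n-1}+\theta\Psi_g(\chi_{n-1})+L_n,\tag{4}$$
where the middle term may be absent and $L_n=0$ except at a load. We have $0\le G_n\le\lambda$, and $G_n=0$ at a load. By (1), $G_ns_n/(r_as_{n-1})\le1$. Given a small $\delta>0$, we can thus choose $\varphi_n\ge0$ with
$$\tanh'(\varphi_n)=\max\{\delta,\ G_ns_n/(r_as_{n-1})\}.$$

The network has $d$ register units $x$, and table units $y$ indexed by $(s,s',p,p',\pm)\in\mathcal S^2\times P^2\times\{+,-\}$. Let $U$ be the matrix whose row with this index is $Kv_p^{\top}/s$. Let $V$ be the matrix whose column with this index is $\pm\theta s'p'/2$. A table unit is *active* at time $n$ if the middle term of (4) is present, $s=s_{n-1}$, $s'=s_n$ and $p'=g(p)$. Let $c_n$ be the vector with entry $K(\pm\Delta/2-\langle p,v_p\rangle)$ at each active unit and $1/\delta$ at the others.

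We read the register from the network by
$$\chi_n=\frac{x_n/\delta+Vy_n-\zeta_n}{s_n},\qquad \zeta_n=\frac{\tanh\varphi_n}{\delta}\mathbf 1+\sum_{i\text{ inactive}}V_i-s_nL_n,\tag{5}$$
where $V_i$ is a column of $V$ and $\mathbf 1$ is the vector of ones. At time 0 we take $x_0=0$, $y_0=0$, and $\zeta_0$ equal to minus the code of the empty string. The network is
$$x_n=\tanh\big(\delta r_aB_a\,s_{n-1}\chi_{n-1}+\varphi_n\mathbf 1\big),\qquad y_n=\tanh\big(U\,s_{n-1}\chi_{n-1}+c_n\big).$$
Substituting (5) shows that this is a windowed network, with windows of length $\ell+1$ and matrices
$$A_a=\begin{pmatrix}r_aB_a&\delta r_aB_aV\\ U/\delta&UV\end{pmatrix}.$$

Let $\delta\to0$ with $T$ fixed. Uniformly for $|\chi_{n-1}|\le2$, Taylor's theorem gives
$$x_n/\delta=\frac{\tanh\varphi_n}{\delta}\mathbf 1+s_nG_nB_a\chi_{n-1}+O(\delta).$$
The inactive table units tend to 1. The active ones, if there are any, contribute exactly $s_n\theta\Psi_g(\chi_{n-1})$ to $Vy_n$. So for small $\delta$ the readout (5) obeys (4) to within $\nu/2$. Fix such a $\delta$, and choose $\epsilon$ so small that noise changes the readout by at most $\nu/2$. By induction, (3) holds along every $\epsilon$-pseudo-orbit.

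Let $Z_{\omega,q}$ be the set of $(x,y)$ for which $\chi/\alpha$ is at distance at most $\Delta/4$ from the code of some string that leads to $q$ and whose window agrees with the last $\ell$ symbols of $\omega$. These sets are closed. For fixed $\omega$ they are disjoint, by property 3 and because distinct points of $P$ are at least $\Delta$ apart. Hence the network tracks $\mathcal M$.

*Step 5: The cost.* Let $D$ be 1 on the register and $\delta\sqrt\theta$ on the table. Then
$$DA_aD^{-1}=\begin{pmatrix}r_aB_a&r_aB_aV/\sqrt\theta\\ \sqrt\theta\,U&UV\end{pmatrix}.$$
Both $\|U\|_F$ and $\|V\|_F/\theta$ are bounded by polynomials in $T$, whereas $\theta$ decreases exponentially. As $T\to\infty$, every block except the first tends to zero in Frobenius norm. The first block has Frobenius norm $\sqrt d\,r_a$ and operator norm $r_a$. Lemma 3.1 completes the proof. ■

**Proof of Theorem 3.1:** If no string is hysteretic, Theorem 3.3 applies with arbitrarily small $r_a$, so $\gamma=0$. Otherwise let $\pi^*\in\Pi$ have entropy $H=H(\mathcal M)$.

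Given an RNN that robustly models $\mathcal M$, put $r_a=\|W_a\|_F/4$. Theorem 3.2 implies that $\prod_ar_a^{\pi_a^*}\ge1$. The weighted inequality of arithmetic and geometric means, taken over the support of $\pi^*$, gives
$$\sum_ar_a^2\ \ge\ \prod_a\big(r_a^2/\pi^*_a\big)^{\pi^*_a}\ \ge\ e^H.$$
This is the lower bound.

For the upper bound, let $\pi\in\Pi$. The one-sided derivative of the entropy at $\pi^*$ in the direction of $\pi$ is not positive. Hence the support of $\pi$ lies in that of $\pi^*$, and $\sum_a\pi_a\ln\pi_a^*\ge-H$. The numbers $r_a=(e^H\pi_a^*)^{1/2}$ therefore satisfy $r(w)\ge1$ for every hysteretic $w$, and $\sum_ar_a^2=e^H$. Apply Theorem 3.3 to the numbers $r_a+\eta$ and let $\eta\to0$. Finally, $H\le\ln|\Sigma|$. ■

The same proof shows that if each matrix is measured by its operator norm, the infimum in Definition 2.2 is exactly $4e^{H/2}$ for every DFA.

## 4 Examples

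The polytope $\Pi$ is a linear image of the set of circulations of total mass one on the pair graph. Finding $H$ is thus a concave maximization of polynomial size. Over $\{0,1\}$ it is simpler still. One finds the least and greatest frequency of 1 on a cycle, by the algorithm of Karp (1978) [8], and takes the point of that interval nearest to $1/2$. Every binary DFA has either $\gamma=0$ or $4\le\gamma\le8$.

### 4.1 Example 1

The DFA for $1^*$ is counter-free, and its hysteretic strings are the powers of 1. So $\gamma=4$. The DFA for $0^*1^*$, the first example in [3], is also counter-free, and each symbol fixes two states. So $H=\ln2$ and $\gamma=4\sqrt2$. This three-state automaton is already as expensive as any counter-free binary DFA.

### 4.2 Example 2

Let $u$ be a binary string that is not a power of a shorter one, and consider the prefixes of $uuu\cdots$. The minimal DFA is a cycle of $|u|$ states together with a rejecting sink. It is counter-free, since a string that counts would make two distinct shifts of $uuu\cdots$ equal. The hysteretic strings are the powers of the rotations of $u$. If a fraction $\phi$ of the symbols of $u$ are ones, then
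$$\gamma=4\,\phi^{-\phi/2}(1-\phi)^{-(1-\phi)/2}.$$
For $u=01$, the third example in [3], this is $4\sqrt2$. For $u=001$ it is $4\cdot3^{1/2}2^{-1/3}\approx5.499$. These values are dense in $[4,4\sqrt2]$. For $u=0^n1$ the complexity decreases as the automaton grows.

### 4.3 Example 3

The DFA for the parity of the number of ones has $d=1$, with $O=\{1\}$, and $H=\ln2$. So $\gamma=4\sqrt2$ again. The second example in [3] counts ones modulo three. It has the same entropy but $d=2$, and Theorem 3.1 gives only $4\sqrt2\le\gamma\le8$. We show next that the lower bound is not attained.

## 5 The Price of Counting

A single map stops being a contraction at $\|W\|_F=4$. For some distance beyond this it still cannot sustain a period greater than two, however many units it has.

**Theorem 5.1** *If $\|W\|_F^2\le96/5$, then every orbit of $x\mapsto S(Wx+b)$ satisfies $\sum_t|x_{t+2}-x_t|^2<\infty$.*

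Suppose that the symbol $a$ has a cycle of length at least three in $\mathcal M$. The sets $X_q$ in the proof of Theorem 3.2 are a positive distance apart, so every model has $\|W_a\|_F^2>96/5$. For the counter of Example 3 this gives $\gamma\ge\sqrt{16+96/5}>5.93$, whereas $4\sqrt2<5.66$.

The proof combines the energy function of Marcus and Westervelt (1989) [11] for symmetric weights with an area argument of the kind used for flows by Li and Muldowney (1993) [10].

**Proof:** In the coordinates $z=2x-1$ the map is $f(z)=\tanh(Az+c)$, with $A=W/4$ and $\|A\|_F^2\le6/5$. Let $A_+$ and $A_-$ be the symmetric and antisymmetric parts of $A$, let $\kappa=\|A_-\|_2$, and let $\sigma_1\ge\sigma_2$ be the two largest singular values of $A$ (with $\sigma_2=0$ if $N=1$). Put $y_t=z_{t+2}-z_t$ and $E=\sum_{t<n}|y_t|^2$, and suppose that $E\to\infty$. Sums below run over $t<n$, and $O(1)$ is bounded independently of $n$.

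Since $0<\tanh'\le1$, we have $|y_{t+1}|^2\le\langle Ay_t,y_{t+1}\rangle$. In particular $\sigma_1\ge1$. Summing, shifting indices and using the Cauchy–Schwarz inequality gives
$$E\le\sum\Big(\big\langle A_+y_t,\tfrac{y_{t+1}+y_{t-1}}2\big\rangle+\big\langle A_-y_t,\tfrac{y_{t+1}-y_{t-1}}2\big\rangle\Big)+O(1)\le\sqrt{\|A_+\|_2^2+\kappa^2}\;E+O(1).$$
So $\|A_+\|_2^2+\kappa^2\ge1$. The nonzero singular values of $A_-$ occur in pairs, so $\|A_+\|_2^2+2\kappa^2\le6/5$. It follows that
$$\kappa^2\le1/5,\qquad \sigma_1^2\sigma_2^2\le\sigma_1^2(6/5-\sigma_1^2)\le1/5.\tag{6}$$

The function $F(z)=\sum_i\int_0^{z_i}\operatorname{artanh}$ is bounded on the cube and has Hessian at least the identity. Also $\nabla F(z_{t+2})=Az_{t+1}+c$. Therefore
$$\tfrac12|y_t|^2\le F(z_t)-F(z_{t+2})+\langle Az_{t+1}+c,y_t\rangle.$$
On summing, the terms involving $F$, $c$ and $A_+$ telescope, leaving
$$\tfrac12E\le\sum\langle A_-z_{t+1},y_t\rangle+O(1).\tag{7}$$

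Let $I_t$ be the segment from $z_t$ to $z_{t+2}$. Let $\Gamma$ be the 1-cycle formed by $\sum I_t$ and the segments from $z_n$ to $z_0$ and from $z_{n+1}$ to $z_1$. Consider the 1-form $\psi=\langle A_-f(z),dz\rangle$. Its integral over $I_t$ differs from $\langle A_-z_{t+1},y_t\rangle$ by at most $\kappa\sigma_1|y_t|^2/2$. For orthonormal $u,v$,
$$|d\psi(u,v)|\le\kappa(|Au|+|Av|)\le\sqrt2\,\kappa\|A\|_F.$$
Define the area of a cycle to be the supremum of the integrals over it of smooth 1-forms whose exterior derivative is at most 1 on orthonormal pairs. Then (7) becomes
$$\tfrac12E\le\tfrac12\kappa\sigma_1E+\sqrt2\,\kappa\|A\|_F\operatorname{Area}(\Gamma)+O(1).\tag{8}$$

This area is subadditive, and by Stokes' theorem it is at most the area of any spanning surface. Pulling back forms shows that $\operatorname{Area}(f\Gamma)\le\sigma_1\sigma_2\operatorname{Area}(\Gamma)$.

The difference $f\Gamma-\Gamma$ is the sum of the loops $fI_t-I_{t+1}$ and a cycle of bounded length. Each loop consists of an arc $\xi:[0,1]\to\mathbb R^N$, of speed at most $\sigma_1|y_t|$, and its chord. Measured from the midpoint of the chord, $\xi(1)=-\xi(0)$, so Wirtinger's inequality gives $\int|\xi|^2\le\pi^{-2}\int|\xi'|^2$. The cone from the midpoint thus has area at most $\frac12\int|\xi||\xi'|\le\sigma_1^2|y_t|^2/(2\pi)$. Hence
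$$(1-\sigma_1\sigma_2)\operatorname{Area}(\Gamma)\le\frac{\sigma_1^2}{2\pi}E+O(1).$$
Substitute this in (8), divide by $E/2$, let $n\to\infty$, and use (6):
$$1\le\kappa\sigma_1+\frac{\sqrt2\,\kappa\|A\|_F\,\sigma_1^2}{\pi(1-\sigma_1\sigma_2)}\le\sqrt{0.24}+\frac{1.2\sqrt{0.48}}{\pi(1-\sqrt{0.2})}<0.97.$$
This is a contradiction. ■

We have not determined the exact price of counting, but there is some evidence for the factor $\sqrt2$. On an orbit of period exactly four, (7) holds over one period with no error term, and reads $|y_0|^2+|y_1|^2\le2\langle A_-y_0,y_1\rangle$. This forces $\kappa\ge1$ and so $\|W\|_F\ge4\sqrt2$. A network may, however, count modulo four with a longer orbit. If Theorem 5.1 held for all $\|W\|_F^2<32$, the bound 8 for binary DFA would be sharp.

## 6 Conclusions

Up to a factor of $\sqrt2$, and exactly for counter-free automata, geometric complexity records only the proportions in which symbols occur while the DFA keeps two states apart. The number of states and the number of behaviors that the network must have do not enter the formula. Everything else about the transition table can be stored in weights of arbitrarily small total norm.

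It follows that the Euclidean norm alone does not limit what a wide logistic RNN can do. Networks of norm less than 8.01 robustly recognize every regular language over $\{0,1\}$. The same conclusions hold for tanh networks whose biases and initial state are not penalized, with the constant 4 replaced by 1.

Our networks pay for their small norm with a very large number of units and with finely tuned weights, which is why they do not conflict with [13]. We make no claim that a learning algorithm finds them. The remaining questions are the exact value of $\gamma$ when $d=2$, and the number of units needed to come close to it.

## 7 Appendix

**Proof of Lemma 3.1:** In the coordinates $x=(\mathbf 1+z)/2$, the windowed network is a logistic network with matrices $4A_a$ and with some biases $\beta'(\omega)$. We modify it three times.

*Removing the window.* Add a unit $y_v$ for each string $v$ over $\Sigma\cup\{\#\}$ with $1\le|v|\le\ell$. Its ideal value, which it has initially, is 1 if $v$ is a suffix of the window and 0 otherwise. On the symbol $a$, the unit $y_{va}$ receives the net input $C(2y_v-1)$, or $C$ if $v$ is empty. The other new units receive $-C$. If all these units are within $1/4$ of their ideal values, then after one step they are within $S(-C/2)+\epsilon$.

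On the symbol $a$, replace the bias of the original units by $\sum_{|v|=\ell}y_v\beta'(\omega(va))$, taking $\beta'=0$ on windows that cannot occur. For large $C$ and small $\epsilon$, the original units follow a pseudo-orbit of the windowed network with arbitrarily small errors, and the new units identify the window. So the states of $\mathcal M$ correspond to disjoint compact sets. This network has an initial point $x^0$ and biases $b_a$ that depend only on the current symbol.

*Removing the biases and the initial point.* Let the $\mathsf e$-map have zero weights, so that every unit starts at $1/2$. Add a unit $u_1$ with no inputs, which stays at $1/2$. Add a unit $u_2$ with net input $(2\ln3)u_1$, which equals $3/4$ at all positive times. Put
$$\hat x=x+(6u_1-4u_2)(x^0-\tfrac12\mathbf 1),$$
and replace the net input $W_ax+b_a$ by $W_a\hat x+2u_1b_a$. Along an $\epsilon$-pseudo-orbit of the new network, $\hat x$ is an $O(\epsilon)$-pseudo-orbit of the previous one, starting within $O(\epsilon)$ of $x^0$. We now have an RNN without biases that robustly models $\mathcal M$.

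*Splitting the units.* List the units in the order $u_1$, $u_2$, the $y_v$ by increasing length, and the original units. Apart from the block $4A_a$, every weight leads from an earlier unit to a later one. Extend $D$ to the added units by entries that grow fast enough toward the beginning of the list. All entries of $DW_aD^{-1}$ outside the block $4DA_aD^{-1}$ are then as small as we please. After a small perturbation and a scalar multiplication of $D$, the numbers $\mu_i=D_{ii}^2$ are positive integers.

Replace unit $i$ by $\mu_i$ copies, and connect each copy of $j$ to each copy of $i$ with weight $(W_a)_{ij}/\mu_j$. Averaging over copies sends $\epsilon$-pseudo-orbits to $\epsilon$-pseudo-orbits, so the preimages of the accept and reject regions serve for the new network. Its matrices are $JDW_aD^{-1}J^{\top}$, where column $i$ of $J$ is the normalized indicator vector of the copies of $i$. These columns are orthonormal, so both norms equal those of $DW_aD^{-1}$. ■

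Multiplying every $\mu_i$ by $\mu$ multiplies the tolerated noise by $\sqrt\mu$ and does not change the norms. Theorem 3.1 therefore remains true if the $\epsilon$ of Definition 2.1 is prescribed in advance.

The theorem also remains true if the answer must be read from a single target unit, so no complexity is hidden in the accept region. After the first modification, add for each symbol $a$ a layer of units that has zero weights and biases on the other symbols. Linear combinations of logistic units are dense in the continuous functions on a compact set (Cybenko (1989) [4]). We can thus arrange that, when $a$ has been read in state $q$, a suitable combination of the layer's activations minus $1/2$ is large and positive if $qab$ is final, and large and negative if not. There is one combination for each next symbol $b$. On reading $b$, the target adds these combinations over all $a$, together with a multiple of $y_\#$ that handles strings of length one. The new units go at the end of the list, with small entries of $D$, and so cost arbitrarily little. After splitting, a tiny bias in the $\mathsf e$-map puts the target on the correct side of $1/2$ for the empty string.

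For Lemma 3.2, consider two-sided sequences $(a_t)$ over $\Sigma\cup\{\#\}$. The *block* at time $t$ is $a_{t+1}\cdots a_{t+2T}$. Call $t$ *regular* if its block has a period less than $T$. The following is a form of Krieger's marker lemma [9].

**Lemma 7.1** *There are an $R\ge3T$ and a rule that decides from $a_{t-R}\cdots a_{t+R}$ whether $t$ is a marker, such that distinct markers are at least $T$ apart and every irregular time is at distance less than $T$ from a marker. Moreover, the blocks at consecutive regular times have the same least period.*

**Proof:** List the finitely many blocks that have no period less than $T$. In round $i$, mark every time that carries the $i$th block and is at distance at least $T$ from all times marked in earlier rounds. Two occurrences of such a block are at least $T$ apart, so all markers are. An irregular time is left unmarked only if there is a marker at distance less than $T$. Decisions in round $i$ depend only on the symbols within distance $(i+1)T$.

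For the last assertion we use the theorem of Fine and Wilf (1965) [5]: a word with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$. Consecutive blocks share $2T-1$ symbols. If their least periods are $p,p'<T$, the shared part has period $\gcd(p,p')$. So do both blocks, and hence $p=p'$. ■

**Proof of Lemma 3.2:** Given $w=a_1\cdots a_n$, put $a_i=\#$ for $i\le0$ and continue the sequence arbitrarily after time $n$. Blanks fix every state and do not belong to $O$. Let $q_i$ be the state at time $i$, and put $t=n-R$. The markers up to time $t$ depend only on $w$. Call $w$ an update if $t$ is a marker. Property 1 follows.

To each marker $\tau$ we attach a checkpoint $c(\tau)\in[\tau+T,\tau+2T)$. If $\tau+T$ is irregular, let $c(\tau)=\tau+T$. If it is regular with least period $p$, let $c(\tau)$ be the unique $c\in[\tau+T,\tau+T+p)$ for which $a_{c+1}\cdots a_{c+p}$ is lexicographically least among its rotations.

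Let $\tau$ be the last marker up to time $t$ and put $c=c(\tau)$. If there is no such marker, put $c=0$. Define
$$\mathrm{code}(w)=\big(q_c,\ |a_{c+1}\cdots a_n|_O\bmod m\big).$$
Property 2 is immediate.

Let $\Lambda=(|Q|+3)T$. We claim that the code and the last $\Lambda+2R+1$ symbols determine $q_i$ for $\max(t,c)\le i\le n$, all times being reckoned backward from $n$.

If these symbols include a blank, they show all of $w$ and the claim is trivial. Otherwise $\tau$ exists, because the time $1-2T$ is irregular. The symbols show whether $\tau\ge t-\Lambda$. If so, they show $c$ and $a_{c+1}\cdots a_n$, and we run $\mathcal M$ from $q_c$.

Suppose instead that $\tau<t-\Lambda$. There is no marker in $(\tau,t]$, so every time in $[\tau+T,t-T+1]$ is regular. By Lemma 7.1, the stretch $a_{\tau+T+1}\cdots a_{t+T+1}$ and all its blocks have the same least period $p<T$. The visible symbols show the least rotation $u$ of this period, and the last time $c'\le t$ with $a_{c'+1}\cdots a_{c'+p}=u$. By the choice of checkpoint,
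$$a_{c+1}\cdots a_{c'}=u^j,\qquad jp=c'-c>\Lambda-3T.$$
Thus $j>|Q|$, and the action of $u^j$ depends only on $j$ modulo the lengths of the cycles of $u$. Subtracting $|a_{c'+1}\cdots a_n|_O$ from the second part of the code gives $j|u|_O\bmod m$. This is enough in each case.

- If $d=1$ and $|u|_O$ is even, then $u$ does not count, and the action does not depend on $j$.
- If $d=1$ and $|u|_O$ is odd, then $u^2$ does not count. The cycles of $u$ have length at most two, and we know $j\bmod2$.
- If $d=2$, we know $jp\bmod m$. No prime divides $p$ more than $\lfloor\log_2T\rfloor$ times, so $|Q|!$ divides $m/\gcd(m,p)$. Hence we know $j\bmod|Q|!$.

We obtain $q_{c'}=q_cu^j$, and from it all later states. This proves the claim, and with it property 3.

For property 4, take $\ell_0=\Lambda+2R+2$. By property 2 we need only consider an update $wa$. Its checkpoint $c(t+1)$ can be located from $\omega(wa)$. It lies between $\max(t,c)$ and $n$ whenever $\tau$ exists, since $c<\tau+2T\le t+1+T$, and otherwise the window shows all of $w$. The claim gives the state at the new checkpoint, and the window gives the second part of the new code. ■
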